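# Separating Dimension from Accuracy in Universal One-Bit Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-bit compressed sensing (1bCS), a $k$-sparse vector in $\mathbb R^n$ is to be approximated from the signs of linear measurements. Published universal nonadaptive schemes with error $\epsilon$ use at least order $\epsilon^{-1}\log n$ measurements, even for nonnegative signals of constant sparsity. In this paper, we show that for every fixed $k$, one matrix with $\widetilde O(\log n+\epsilon^{-k})$ rows recovers all nonnegative $k$-sparse signals. Here $\widetilde O$ hides only powers of $\log(1/\epsilon)$. The coefficient of $\log n$ thus drops from $1/\epsilon$ to $\mathrm{polylog}(1/\epsilon)$, and the bound is optimal up to that factor when $\epsilon\ge(\log n)^{-1/k}$. For smaller $\epsilon$ we save a power of $\log n$. The results extend to signed signals whose subset sums do not nearly cancel. Our approach keeps the two-part design of the superset technique, but replaces its Gaussian part by a recursive construction in which the same row performs different comparisons on different supports.

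## 1 Introduction

A sparse signal can be acquired from far fewer measurements than its dimension, even if only the sign of each measurement is kept. This is the setting of one-bit compressed sensing [4]. We observe $\mathrm{sign}(M\mathbf x)$ for a $k$-sparse $\mathbf x\in\mathbb R^n$, and must find the direction of $\mathbf x$ up to Euclidean error $\epsilon$. We study the nonadaptive, universal problem, where a single matrix $M$ must work for all signals in a class.

The task has two components. Locating the support costs a number of measurements that grows like $\log n$, and estimating the values on a known support costs a number that grows like $1/\epsilon$. One would like to pay the sum of these costs. However, the measurements that estimate the values are fixed before the support is known, and a union bound over supports turns the sum into a product. In this paper we show how to avoid the product when the sparsity is small.

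**Prior Results.** Jacques et al. [13] and Gopi et al. [12] showed that $\widetilde O(\frac k\epsilon\log\frac nk)$ measurements suffice for universal approximate recovery. Matsumoto and Mazumdar [14] attained this rate with binary iterative hard thresholding; see also [7]. The bound $O(\frac k\epsilon\log\frac{en}k)$ can be deduced from the robustness of phase-only compressed sensing [6], since $O(1/\epsilon)$ signs locate a phase to within $\epsilon$. Acharya et al. [1] proved the lower bound $\Omega(k\log\frac nk+\frac k\epsilon)$ for real signals and asked for the correct complexity. Other recent work concerns support recovery [15] and approximately sparse signals [5].

Closest to this paper is the superset technique of Flodin, Gandikota and Mazumdar [9], which stacks a group testing matrix on a Gaussian matrix. Their main theorem gives $\epsilon$-approximate recovery from
$$O\Big(k\log\frac nk+\frac k\epsilon\log\frac{n^{3/2}}{k\epsilon}\Big)$$
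measurements. It applies to signals that do not cancel on any group testing row, and in particular to all nonnegative signals.

*Remark 1.* Additive bounds of the form $\widetilde O(\mathrm{poly}(k)\log n+k/\epsilon)$ were stated in [12, 1]. As recorded in [9, Remarks 1 and 2], their proofs missed a factor $\log(n/k)$ in the second term, and early versions of [9] inherited the error. The corrected bounds all contain the product $\epsilon^{-1}\log n$.

**Our Results.** Our main result is Theorem 5. For nonnegative signals and fixed $k$, it gives universal $\epsilon$-approximate recovery from
$$\widetilde O\Big(\log n+\frac{(\log n)^{1-1/k}}{\epsilon}\Big)\ \le\ \widetilde O\big(\log n+\epsilon^{-k}\big)$$
measurements. The saving over $\epsilon^{-1}\log n$ is a factor $\rho^{1-o(1)}$, where $\rho\approx\min\{1/\epsilon,(\log n)^{1/k}\}$. For signed signals whose subset sums retain at least a $\gamma$ fraction of the corresponding $\ell_1$ norms, the same bounds hold with $1/\epsilon$ replaced by $\epsilon^{-1}\log(2/\gamma)$.

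In terms of the error, $R\log n$ measurements give accuracy $2^{-R^{\Omega_k(1)}}$ for large $n$, where earlier nonadaptive schemes give order $1/R$ (Corollary 7). Exponential decay in the oversampling factor was obtained in [3] by choosing thresholds adaptively. Our matrix is fixed in advance.

| Matrix | Upper bound | Lower bound |
|---|---|---|
| Group testing and Gaussian rows | $\widetilde O(\epsilon^{-1}\log n)$ [9, 13] | $\Omega(\epsilon^{-1}\log n)$ (Section 5) |
| Arbitrary, $\epsilon\ge(\log n)^{-1/k}$ | $\widetilde O(\log n)$* | $\Omega(\log n)$ |
| Arbitrary, $\epsilon<(\log n)^{-1/k}$ | $\epsilon^{-1}(\log n)^{1-1/k+o(1)}$* | $\Omega(\log n+\epsilon^{-1})$ |

Table 1: Universal $\epsilon$-approximate recovery of nonnegative signals, for fixed $k\ge2$. Starred bounds are new.

The construction builds on the method of Gargano, Körner and Vaccaro [11], in which the first and last differences of two strings satisfy two separate requirements. Alon and Alweiss [2] used this method to find $(2-o(1))^m$ vectors of length $m$ whose pairwise differences contain every element of a fixed finite set. That is the combinatorial content of our result for $k=2$ and fixed $\epsilon$. What we add is a version for $k$-tuples with polynomial block length, and its application to recovery. We also use suitable families of orders [17] and perfect hashing [10]. The induction on the number of distinct blocks is similar in spirit to the colorings of [8].

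*Remark 2.* Our constants grow quickly with $k$, so the earlier bounds remain better for large $k$. For signed signals our hypothesis is stronger than that of [9], and we claim no improvement for the class of all real signals. The entries of our matrix have a very large dynamic range, and we do not consider noise.

## 2 Definitions

Logarithms are in base 2, and $[n]=\{1,\dots,n\}$. For $A\subseteq[n]$, we write $\mathbf 1_A$ for its indicator function, $\mathbf x|_A$ for the restriction of $\mathbf x$ to $A$, and $\mathbf x(A)=\sum_{i\in A}\mathbf x_i$. As in [9], $\mathrm{sign}(0)=0$. Two-valued signs would at most double the number of rows. We identify a matrix with the family of its rows, viewed as functions on $[n]$.

Our condition on signals is a quantitative form of Property 1 of [9].

**Definition 1.** For $\gamma\in(0,1]$, a vector $\mathbf x$ is *$\gamma$-noncancelling* if $|\mathbf x(A)|\ge\gamma\,\|\mathbf x|_A\|_1$ for every $A$. We write $\mathcal X_{k,\gamma}$ for the set of nonzero $\gamma$-noncancelling vectors in $\mathbb R^n$ with at most $k$ nonzero entries.

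Every nonnegative vector is $1$-noncancelling, whatever the ratios between its entries.

**Definition 2.** A matrix $M$ gives **universal $\epsilon$-approximate recovery** of a class $\mathcal X$ if there is a decoder that, for every $\mathbf x\in\mathcal X$, maps $\mathrm{sign}(M\mathbf x)$ to a unit vector within Euclidean distance $\epsilon$ of $\mathbf x/\|\mathbf x\|_2$.

We will recover $\mathbf x$ from ratios $\mathbf x(A)/\mathbf x(C)$ along a tree of subsets of its support. Such a ratio can be compared with a threshold $\theta$ by using the row $\mathbf 1_A-\theta\mathbf 1_C$.

**Definition 3.** A *hierarchy* on a finite nonempty set $S$ is a rooted tree of nonempty subsets of $S$. Its root is $S$, its leaves are singletons, and the children of each internal node partition that node into at least two parts. A *cut* is a pair $(A,C)$ in which $A$ is a child of $C$.

**Definition 4.** Let $\mathcal F$ be a family of real functions on a set $\Sigma$, let $S\subseteq\Sigma$ be finite and nonempty, and let $\Theta$ be a finite list of reals. We say $\mathcal F$ *resolves* $(S,\Theta)$ with tolerance $\xi>0$ if there is a hierarchy on $S$ with the following property. For every cut $(A,C)$ and every $\theta\in\Theta$, there are $f\in\mathcal F$ and a real $c\ne0$ such that
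$$\big|c\,f(z)-\big(\mathbf 1_A(z)-\theta\,\mathbf 1_C(z)\big)\big|\le\xi\qquad\text{for all }z\in S. \tag{1}$$
We call $(f,c)$ a *witness*. The hierarchy may depend on both $S$ and $\Theta$.

## 3 Upper Bounds for Universal Approximate Recovery

In this section we prove the main theorem. Once the support is known, a short list of thresholds is enough to pin down any particular signal, and the number of different lists needed is bounded independently of $n$. The key step is that one matrix can serve all of these lists at nearly the cost of one.

Fix $2\le k\le n$ and $\epsilon,\gamma\in(0,1]$, and set
$$q=\frac{\log(2/\gamma)}{\epsilon},\qquad \eta=\frac{\epsilon}{60k^2},\qquad \theta_j=\gamma^2\sinh(j\eta)\quad(j\in\mathbb Z).$$
We first find the support by group testing, as in [12, 9].

**Lemma 1.** There is a binary matrix $M^{(1)}$ with $O(k^2\log n)$ rows such that, for $\mathbf x\in\mathcal X_{k,\gamma}$, the vector $\mathrm{sign}(M^{(1)}\mathbf x)$ determines both $\mathrm{supp}(\mathbf x)$ and the sign of $\mathbf x([n])$.

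*Proof.* There is a family of $O(k^2\log n)$ subsets of $[n]$ such that every set of size at most $k$ is determined by which members of the family it meets [16]. Take their indicator vectors, together with the all-ones row. By Definition 1, $\mathbf x(A)\neq0$ exactly when $A$ meets the support. ∎

We say that a list $\Theta$ *brackets* $\mathbf x\in\mathcal X_{k,\gamma}$ if, for all $\emptyset\ne A\subsetneq C\subseteq\mathrm{supp}(\mathbf x)$ and all $j$,
$$\theta_j\le\frac{\mathbf x(A)}{\mathbf x(C)}<\theta_{j+1}\quad\Longrightarrow\quad\theta_{j-1},\theta_{j+2}\in\Theta .$$
The next lemma says that one bracketing list suffices. Its proof is in Appendix A.

**Lemma 2.** Let $\mathbf x,\mathbf x'\in\mathcal X_{k,\gamma}$ have the same support $S$, and let $\mathbf x(S)$ and $\mathbf x'(S)$ have the same sign. Suppose $\Theta$ brackets $\mathbf x$, and $M^{(2)}$ resolves $(S,\Theta)$ with tolerance $\gamma^4\eta^2/2$. If $\mathrm{sign}(M^{(2)}\mathbf x)=\mathrm{sign}(M^{(2)}\mathbf x')$, then
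$$\left\|\frac{\mathbf x}{\|\mathbf x\|_2}-\frac{\mathbf x'}{\|\mathbf x'\|_2}\right\|_2\le\epsilon .$$

We can trade the number of lists against their length.

**Lemma 3.** For every integer $\rho\ge1$, there are $Q=(3^{k+2}\rho)^{k-1}$ lists, each of length $O(3^kk^2(1+q/\rho))$, such that every $\mathbf x\in\mathcal X_{k,\gamma}$ is bracketed by one of them.

*Proof.* Bracketing is unchanged by scaling the signal or relabeling its coordinates. It is therefore enough to consider $\gamma$-noncancelling vectors $\mathbf y\in\mathbb R^k$ with $\mathbf y([k])=1$, where zero entries are allowed.

Let $J$ be the least integer with $\theta_J>1/\gamma$. Then $J\le1+\eta^{-1}\operatorname{arsinh}(\gamma^{-3})=O(k^2q)$. Put $W=\lceil J/\rho\rceil$, and consider the functions
$$\mathbf y(C),\qquad \mathbf y(A)-\theta_{aW}\,\mathbf y(C)\qquad(A\subseteq C\subseteq[k],\ a\in\mathbb Z,\ |a|\le\rho).$$
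There are at most $4\cdot3^k\rho$ of them.

Any $N$ affine functions on a $D$-dimensional affine space take at most $(2N+1)^D$ sign vectors. This standard bound follows by induction, since a new nonconstant function splits only the cells meeting its zero set, each into at most three parts. Our functions therefore take at most $Q$ sign vectors on the space $\mathbf y([k])=1$. We make one list for each sign vector attained by a noncancelling $\mathbf y$.

Suppose $A\subseteq C$ and $\mathbf y(C)\ne0$. Then $|\mathbf y(A)/\mathbf y(C)|\le1/\gamma<\theta_{\rho W}$. Hence the sign vector determines the integer $a$ for which
$$\theta_{aW}\le\mathbf y(A)/\mathbf y(C)<\theta_{(a+1)W}.$$
For each such pair $(A,C)$, put into the list all $\theta_i$ with $aW-1\le i\le(a+1)W+1$. The list has at most $3^k(W+3)$ entries, and it brackets every noncancelling $\mathbf y$ with this sign vector. Repeat lists if necessary to obtain exactly $Q$. ∎

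Treating the lists separately would cost order $Q\log n$ rows. The following lemma, proved in Section 4, reduces the factor $Q$ to a power of $\log Q$.

**Lemma 4.** Let $Q\ge4$ and $\xi>0$, and let $\Theta_1,\dots,\Theta_Q$ be lists of at most $r$ reals each. There is a matrix with $n$ columns and at most
$$r\,(k\log Q)^{O(k^3)}\big(\log n+Q^{k/(k-1)}\big)$$
rows that resolves $(S,\Theta_w)$ with tolerance $\xi$, for every $w\in[Q]$ and every nonempty $S\subseteq[n]$ with $|S|\le k$.

Putting these lemmas together gives our main result. The implied constant is absolute.

**Theorem 5.** Let $2\le k\le n$ and $\epsilon,\gamma\in(0,1]$. Put $q=\epsilon^{-1}\log(2/\gamma)$ and $\rho=\lceil\min\{q,(\log n)^{1/k}\}\rceil$. There is a matrix $M=\begin{bmatrix}M^{(1)}\\ M^{(2)}\end{bmatrix}$ with at most
$$\big(k\log(2\rho)\big)^{O(k^3)}\Big(\log n+q\,(\log n)^{1-1/k}\Big)$$
rows that gives universal $\epsilon$-approximate recovery of $\mathcal X_{k,\gamma}$.

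*Proof.* Take $M^{(1)}$ from Lemma 1. Obtain $M^{(2)}$ by applying Lemma 4 to the lists of Lemma 3, with $\xi=\gamma^4\eta^2/2$. The decoder returns any unit vector $\mathbf x'\in\mathcal X_{k,\gamma}$ that has the observed signs.

By Lemma 1, $\mathbf x$ and $\mathbf x'$ have the same support $S$, and their sums have the same sign. Some list $\Theta_w$ brackets $\mathbf x$, and $M^{(2)}$ resolves $(S,\Theta_w)$. By Lemma 2, the error is at most $\epsilon$.

It remains to count rows. We have $\log Q=O(k^2\log(2\rho))$. Since $\rho\le2(\log n)^{1/k}$,
$$Q^{k/(k-1)}=(3^{k+2}\rho)^k\le2^{O(k^2)}\log n .$$
So $M$ has at most $(k\log(2\rho))^{O(k^3)}(1+q/\rho)\log n$ rows. Finally, $q/\rho\le1+q(\log n)^{-1/k}$. ∎

*Remark.* The dependence on $1/\gamma$ is only polylogarithmic, so the theorem covers most signed signals on every support. Suppose the nonzero entries of $\mathbf x$ are independent standard Gaussians, and let $A$ be a nonempty subset of the support. Then $\mathbf x(A)/(\sqrt{|A|}\,\|\mathbf x|_A\|_2)$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{|A|}$. It is below $\gamma$ in absolute value with probability at most $\gamma\sqrt{|A|}$. Since $\|\mathbf x|_A\|_1\le\sqrt{|A|}\,\|\mathbf x|_A\|_2$, we get $\mathbf x\in\mathcal X_{k,\gamma}$ with probability at least $1-2^k\sqrt k\,\gamma$.

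Taking $\gamma=1$ gives the bounds for nonnegative signals. In this case the decoder only has to solve a system of linear equations and inequalities in at most $k$ variables.

**Corollary 6.** For every fixed $k\ge2$, universal $\epsilon$-approximate recovery of nonzero nonnegative $k$-sparse signals is possible with
$$O_k\Big(\big(\log n+\epsilon^{-k}\big)\log^{O(k^3)}(2/\epsilon)\Big)$$
measurements. For $\epsilon\le(\log n)^{-1/k}$, it is also possible with $\epsilon^{-1}(\log n)^{1-1/k+o(1)}$ measurements, where $o(1)\to0$ as $n\to\infty$, uniformly in $\epsilon$.

*Proof.* Here $q=1/\epsilon$. For the first bound, use $\rho\le2q$ and $q(\log n)^{1-1/k}\le\max\{q^k,\log n\}$. For the second, use $\rho\le2(\log n)^{1/k}$. ∎

**Corollary 7.** For every $k\geq 2$ there are $c,R_0>0$ such that the following holds for all $R\ge R_0$ and $n\ge k$. Some matrix with at most $R\log n$ rows recovers all nonzero nonnegative $k$-sparse signals with error at most
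$$\max\big\{2^{-R^{c}},\ (\log n)^{-1/k}\big\}.$$

*Proof.* For this value of $\epsilon$ we have $q\le(\log n)^{1/k}$ and $\log(2\rho)\le2+R^c$. Theorem 5 then gives at most $(k(2+R^c))^{Ck^3}\log n$ rows, for an absolute constant $C$. Take $c=1/(2Ck^3)$ and $R_0$ large. ∎

## 4 Construction of Resolving Matrices

In this section we prove Lemma 4. We first construct functions on binary strings of one particular length, and then hash $[n]$ into these strings. The tolerance $\xi$ is fixed throughout.

### 4.1 Suitable Orders

We need a small family of orders in which any one of $k$ given strings can be made the largest. This result is in Spencer [17], and we include a proof for completeness.

**Lemma 8.** There is a family $\Pi$ of at most $\lceil k2^k\ln(2b)\rceil$ injections $\{0,1\}^b\to\mathbb Z$ with the following property. Whenever $a\in U\subseteq\{0,1\}^b$ and $|U|\le k$, some $\pi\in\Pi$ attains its maximum over $U$ at $a$.

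*Proof.* Draw $s=\lceil k2^k\ln(2b)\rceil$ masks in $\{0,1\}^b$ uniformly and independently. There are at most $(2b)^k$ ways to prescribe between one and $k$ bits. Each prescription is matched by no mask with probability at most $(1-2^{-k})^s<(2b)^{-k}$. So we can fix masks that match every prescription.

For a mask $\omega$, let $\pi_\omega(z)$ be the integer with binary expansion $z\oplus\omega$. Given $a\in U$, mark for each $a'\in U\setminus\{a\}$ the first coordinate where $a'$ differs from $a$. Choose $\omega$ so that $a\oplus\omega$ equals $1$ at all marked coordinates. Then $\pi_\omega(a)>\pi_\omega(a')$ for each $a'$. ∎

### 4.2 Sharing Rows Among Lists

Let $P$ and $V$ be finite nonempty subsets of a lattice $\mathbb Z^{d+1}$. Assume that each $v\in V$ is the unique maximizer over $V$ of some linear functional $\lambda_v$. Define
$$\Sigma_0=\{0,1\},\qquad\Sigma_\ell=(\Sigma_{\ell-1})^P .$$
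An element $z\in\Sigma_\ell$ is thus a string of $|P|^\ell$ bits, arranged in blocks $z_p\in\Sigma_{\ell-1}$ for $p\in P$. Fix an integer $T\ge1$, and put $b=|P|^T$ and $s=\lceil k2^k\ln(2b)\rceil$.

Each level of the recursion multiplies the number of lists by $|V|$. It relies on the familiar fact that an extreme point of a sumset has a unique representation as a sum.

**Lemma 9.** Let $2\le j\le k$ and $0\le\ell\le T$, and let $(\Theta_w)_{w\in V^\ell}$ be lists of at most $r$ reals each. There is a family of at most
$$N(j,\ell)=2r\,|P+V|^{\ell}\,\big(1+\ell s|P|\big)^{j-2}$$
nowhere-zero functions on $\Sigma_\ell$ that resolves $(S,\Theta_w)$, for every $w$ and every nonempty $S\subseteq\Sigma_\ell$ with $|S|\le j$.

*Proof.* A singleton has no cuts, so it is resolved by any family. We use induction on $j+\ell$.

If $\ell=0$, there is one list. For each $\theta$ in it and each $a\in\{0,1\}$, take the function $\mathbf 1_{\{a\}}-\theta$, with any zero value replaced by $\xi$. These at most $2r$ functions suffice.

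Now let $\ell\ge1$, and write $w=(v,w')$ with $v\in V$ and $w'\in V^{\ell-1}$. The family has two parts.

*Product functions.* For each $v\in V$, apply the case $(j,\ell-1)$ to the lists $(\Theta_{(v,w')})_{w'}$. This gives nowhere-zero functions $f_{v,i}$ on $\Sigma_{\ell-1}$, indexed by $i\in[N(j,\ell-1)]$ after padding with the constant function $1$. For each $t\in P+V$ and each $i$, include
$$F_{t,i}(z)=\prod_{v\in V:\ t-v\in P}f_{v,i}(z_{t-v}).$$

*Isolating functions.* These are needed only if $j\ge3$. Let $\mathcal G$ be the family given by the case $(j-1,\ell)$ for the same lists $(\Theta_w)_w$. Fix hierarchies and witnesses for all the sets and lists covered by that case. There are finitely many of these witnesses $(g,c)$. So we can choose $B>1$ such that $|c\,g(z)|\le\xi B$ for all of them and all $z\in\Sigma_\ell$.

Let $\Pi$ be the family from Lemma 8 on $\Sigma_{\ell-1}$, so that $|\Pi|\le s$. For each $p\in P$, $\pi\in\Pi$ and $g\in\mathcal G$, include
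$$G_{p,\pi,g}(z)=B^{\pi(z_p)}\,g(z).$$

*Size.* All these functions are nowhere zero. If $j=2$, there are $|P+V|\,N(2,\ell-1)=N(2,\ell)$ of them. If $j\ge3$, put $E=s|P|$. Their number is then at most
$$|P+V|\,N(j,\ell-1)+E\,N(j-1,\ell)\le N(j,\ell),$$
because $(1+(\ell-1)E)^{j-2}+E(1+\ell E)^{j-3}\le(1+\ell E)^{j-2}$.

*Choice of a block.* Fix $S$ with $2\le|S|\le j$, and fix $w=(v,w')$. Let $K\subseteq P$ be the nonempty set of positions at which the strings in $S$ do not all have the same block. Choose $p\in K$ maximizing $\lambda_v$, and put $t=p+v$. For $v'\in V\setminus\{v\}$,
$$\lambda_v(t-v')=\lambda_v(p)+\lambda_v(v)-\lambda_v(v')>\lambda_v(p),$$
so $t-v'\notin K$. Every factor of $F_{t,i}$ other than the one indexed by $v$ is therefore a nonzero constant on $S$. Hence there are constants $\beta_i\neq0$ with
$$F_{t,i}(z)=\beta_i\,f_{v,i}(z_p)\qquad\text{for all }z\in S. \tag{2}$$

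*Cuts between fibers.* Let $U=\{z_p:z\in S\}$, and for $a\in U$ let $S_a=\{z\in S:z_p=a\}$. Since $|U|\le j$, the functions $f_{v,i}$ resolve $(U,\Theta_w)$ by means of some hierarchy on $U$. Replace each node of that hierarchy by its preimage in $S$. We obtain a tree with root $S$ whose leaves are the fibers $S_a$.

Suppose $(f_{v,i},c)$ is a witness for a cut on $U$ and a threshold $\theta$. By (2), $(F_{t,i},c/\beta_i)$ is a witness for the corresponding cut on $S$ and the same $\theta$.

*Cuts within fibers.* Since $p\in K$, we have $|U|\ge2$, so every fiber has size at most $j-1$. If $j=2$, the fibers are singletons and we are done. Otherwise, attach to each leaf $S_a$ the hierarchy by which $\mathcal G$ resolves $(S_a,\Theta_w)$. The result is a hierarchy on $S$.

Let $(A,C)$ be a cut with $C\subseteq S_a$, let $\theta\in\Theta_w$, and let $(g,c)$ be the fixed witness on $S_a$. Choose $\pi\in\Pi$ attaining its maximum over $U$ at $a$. The function $cB^{-\pi(a)}G_{p,\pi,g}$ equals $cg$ on $S_a$, so it satisfies (1) there. For $z\in S\setminus S_a$ we have $\pi(z_p)\le\pi(a)-1$, and so
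$$\big|cB^{-\pi(a)}G_{p,\pi,g}(z)\big|\le|c\,g(z)|/B\le\xi .$$
Since $\mathbf 1_A-\theta\mathbf 1_C$ vanishes outside $S_a$, (1) holds on all of $S$. ∎

### 4.3 Proof of Lemma 4

We take $V$ on a paraboloid, and let $P$ be a box large enough that adding $V$ barely enlarges it. Put $d=3(k-1)$, $H=\lceil\log Q\rceil$ and $L=dH^{d+1}$, and define
$$V=\big\{(y,\|y\|_2^2):y\in\{0,\dots,L-1\}^d\big\},\qquad P=[HL]^d\times[HdL^2].$$
For $v=(y,\|y\|_2^2)$, let $\lambda_v(y',h)=2\langle y,y'\rangle-h$. Its value at $(y',\|y'\|_2^2)$ is $\|y\|_2^2-\|y-y'\|_2^2$, so $v$ is its unique maximizer over $V$. Moreover,
$$|V|=L^d,\qquad|P|=L^{d+3}=|V|^{k/(k-1)},\qquad|P+V|\le(1+1/H)^{d+1}|P|.$$

Let $T$ be the least integer with $|V|^T\ge Q$. Then $1\le T\le H$, and $b=|P|^T$ satisfies
$$b\le|P|\,Q^{k/(k-1)},\qquad|P+V|^T\le e^{d+1}b .$$
Index the given lists by $V^T$, with repetitions if needed. Lemma 9 gives a family $\mathcal F$ on $\Sigma_T$ that resolves every nonempty set of size at most $k$ with every list, and
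$$|\mathcal F|\le2re^{d+1}\,b\,(1+Ts|P|)^{k-2}.$$

Since $b\ge L\ge4\log k$, a uniformly random map $[n]\to\Sigma_T$ fails to be injective on a given set of size at most $k$ with probability at most $k^22^{-b}\le2^{-b/2}$. There are at most $n^k$ such nonempty sets. By a union bound, there is a family of $\lfloor2k(\log n)/b\rfloor+1$ maps $\varphi$ that contains an injective map for each of them.

The rows of our matrix are the functions $f\circ\varphi$, for $f\in\mathcal F$ and $\varphi$ in this family. If $\varphi$ is injective on $S$, then the hierarchy and witnesses for $(\varphi(S),\Theta_w)$ pull back to $S$. The number of rows is at most
$$2re^{d+1}(1+Ts|P|)^{k-2}\,(2k\log n+b).$$
Here $|P|=(kH)^{O(k^2)}$ and $s=O(k2^kH\log|P|)$. Together with $b\le|P|\,Q^{k/(k-1)}$, this gives the stated bound. ∎

## 5 Lower Bounds

We record two elementary bounds for comparison. The first is the standard counting argument (compare [1, 13]). The second shows that no sharper analysis of the matrix in [9] could give Theorem 5.

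**Proposition 10.** Let $k\ge2$ and $\epsilon\le1/4$, and consider universal $\epsilon$-approximate recovery of nonzero nonnegative $k$-sparse signals.

1. Every matrix needs $\Omega(\log n+1/\epsilon)$ rows.
2. Let $M^{(1)}$ be any binary matrix, and let $M^{(2)}$ have at most $(\log n)/(4\epsilon)$ rows with independent standard Gaussian entries. The stacked matrix succeeds with probability at most $\exp(-\lfloor n/2\rfloor/\sqrt n)$.

*Proof.* Unit vectors at an angle of at least $3\epsilon$ are more than $2\epsilon$ apart, so they must have different sign vectors.

For the first claim, let $m$ be the number of rows. The standard basis vectors give $3^m\ge n$. The rows also cut the positive quarter circle of a coordinate plane into at most $m+1$ open arcs of constant sign vector. Hence $\pi/(2(m+1))\le3\epsilon$.

For the second claim, take $\lfloor n/2\rfloor$ disjoint pairs of coordinates. On each pair, fix two unit vectors at angle $3\epsilon$ whose two entries are positive. They have the same signs under $M^{(1)}$. A Gaussian row separates them with probability $3\epsilon/\pi\le\epsilon$. So no row of $M^{(2)}$ separates them with probability at least $(1-\epsilon)^{(\log n)/(4\epsilon)}\ge n^{-1/2}$. These events are independent for different pairs. ∎

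For fixed $k$ and $(\log n)^{-1/k}\le\epsilon\le1/4$, the optimal number of measurements for nonnegative signals is therefore $\log n$, up to a power of $\log(1/\epsilon)$. We leave open whether the term $\epsilon^{-k}$ in Corollary 6 can be replaced by a power of $1/\epsilon$ independent of $k$, and whether the corollary extends to all real signals.

## A Proof of Lemma 2

Put $\mathbf u=\mathbf x/\mathbf x(S)$ and $\mathbf u'=\mathbf x'/\mathbf x'(S)$. The two divisors have the same sign. So $\mathbf u$ and $\mathbf u'$ have the same signs under $M^{(2)}$, and it suffices to prove the conclusion for them. We have $\mathbf u(S)=\mathbf u'(S)=1$ and $\|\mathbf u\|_1,\|\mathbf u'\|_1\le1/\gamma$. Both vectors have a nonzero sum on every nonempty subset of $S$.

Fix the hierarchy by which $M^{(2)}$ resolves $(S,\Theta)$. Call a node $C$ *heavy* if both $|\mathbf u(C)|$ and $|\mathbf u'(C)|$ are at least $\gamma\eta$.

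**One cut.** Let $(A,C)$ be a cut with $C$ heavy, and put
$$\sigma=\mathbf u(A)/\mathbf u(C),\qquad\sigma'=\mathbf u'(A)/\mathbf u'(C).$$
We claim that
$$|\sigma-\sigma'|\le4\eta\big(\min\{|\sigma|,|\sigma'|\}+\gamma^2\big). \tag{3}$$

Choose $j$ with $\theta_j\le\sigma<\theta_{j+1}$. Each $\theta\in\{\theta_{j-1},\theta_{j+2}\}$ lies in $\Theta$, and so has a witness $(f_\theta,c_\theta)$. By (1), with $\xi=\gamma^4\eta^2/2$,
$$c_\theta\langle f_\theta,\mathbf u\rangle=\mathbf u(C)\,(\sigma-\theta+e_\theta),\qquad|e_\theta|\le\frac{\xi\|\mathbf u\|_1}{|\mathbf u(C)|}\le\frac{\gamma^2\eta}2 .$$
The same holds for $\mathbf u'$ and $\sigma'$, with errors $e'_\theta$ obeying the same bound.

Consecutive thresholds are at least $\gamma^2\eta$ apart. Hence the two numbers $c_\theta\langle f_\theta,\mathbf u\rangle$ have strictly opposite signs. The measurement signs agree, so the same is true of the two numbers $c_\theta\langle f_\theta,\mathbf u'\rangle$. Thus one of the two values $\sigma'-\theta+e'_\theta$ is positive and the other is negative. This forces $\theta_{j-2}\le\sigma'\le\theta_{j+3}$.

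Write $\sigma=\gamma^2\sinh y$ and $\sigma'=\gamma^2\sinh y'$, so that $|y-y'|\le3\eta$. Between $y$ and $y'$, the function $\cosh$ is at most $e^{3\eta}\min\{\cosh y,\cosh y'\}$. Now (3) follows from the mean value theorem, using $\cosh y\le1+|\sinh y|$ and $3e^{3\eta}\le4$.

**One coordinate.** Fix $i\in S$, and follow the path $S=C_0\supset C_1\supset\cdots$ toward $\{i\}$. Stop at the first node $C_t$ that is a leaf or is not heavy. Then $t<k$. Define
$$h_a=\mathbf u(C_a)\,\frac{\mathbf u'_i}{\mathbf u'(C_a)}\qquad(0\le a\le t),$$
so that $h_0=\mathbf u'_i$.

For $a<t$, let $\sigma,\sigma'$ be the ratios for the cut $(C_{a+1},C_a)$, and put $Z=\mathbf u(C_a)\mathbf u'_i/\mathbf u'(C_{a+1})$. Then $h_{a+1}=\sigma Z$ and $h_a=\sigma'Z$. Definition 1 gives $|Z|\le\gamma^{-2}$. Since $C_a$ is heavy, (3) yields
$$|h_a-h_{a+1}|\le4\eta\,(|h_{a+1}|+1).$$
In particular, $|h_a|+1\le(1+4\eta)(|h_{a+1}|+1)$. Summing over $a$ and using $4k\eta\le1$,
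$$|\mathbf u'_i-h_t|\le\big((1+4\eta)^t-1\big)(|h_t|+1)\le8k\eta\,(|h_t|+1). \tag{4}$$

If $C_t$ is a leaf, then $h_t=\mathbf u_i$, and (4) gives $|\mathbf u_i-\mathbf u'_i|\le8k\eta(|\mathbf u_i|+1)$.

Otherwise $C_t$ is not heavy. Suppose first that $|\mathbf u(C_t)|<\gamma\eta$. Definition 1 gives $|\mathbf u_i|<\eta$ and $|h_t|<\eta$, so by (4),
$$|\mathbf u_i-\mathbf u'_i|\le2\eta+16k\eta\le17k\eta .$$
If instead $|\mathbf u'(C_t)|<\gamma\eta$, exchange $\mathbf u$ and $\mathbf u'$ in the definition of $h_a$. Since (3) is symmetric, we obtain the same bound.

**The whole vector.** In all cases, $|\mathbf u_i-\mathbf u'_i|\le17k\eta(|\mathbf u_i|+1)$. Since $\mathbf u(S)=1$, we have $\|\mathbf u\|_2\ge1/\sqrt k$. Therefore
$$\|\mathbf u-\mathbf u'\|_2\le17k\eta\big(\|\mathbf u\|_2+\sqrt k\big)\le17k(k+1)\eta\,\|\mathbf u\|_2 ,$$
and
$$\left\|\frac{\mathbf u}{\|\mathbf u\|_2}-\frac{\mathbf u'}{\|\mathbf u'\|_2}\right\|_2\le\frac{2\|\mathbf u-\mathbf u'\|_2}{\|\mathbf u\|_2}\le51k^2\eta\le\epsilon .\qquad∎$$
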